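# CHARACTERISATIONS OF QUASICONVEX FUNCTIONS BY INEXACT QUASIMONOTONICITY

Claude

*Autonomous unpublished manuscript*

We show that a lower semicontinuous function on a Banach space is quasiconvex as soon as its normalised generalised subgradients are quasimonotone up to an error $\omega(\|x-y\|)$, where $\omega\geqslant0$ is nondecreasing and right continuous, $\omega(t)<t$ for $t>0$, and $\liminf_{t\downarrow0}\omega(t)/t^2=0$. In dimension at least two, no other nondecreasing right continuous error has this property. We also prove a pointwise version, in which distant subgradients need to be compared only near the ends of segments consisting of local minimisers.

## 1. INTRODUCTION

Luc [15, Theorem 3.2] proved that a lower semicontinuous function $f$ on a Banach space is quasiconvex if and only if its Clarke–Rockafellar subgradients $x^*\in\partial f(x)$, $y^*\in\partial f(y)$ always satisfy

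$$\min\{\langle x^*,y-x\rangle,\langle y^*,x-y\rangle\}\leqslant0.\tag{1}$$

Versions for other subdifferentials are due to Aussel, Corvellec and Lassonde [2], Penot and Quang [17] and Aussel [1]. The cyclic form of (1) is studied in [8], and the corresponding integration problem in [9]. These characterisations ask for (1) exactly and at all pairs of points. Local conditions have been considered for more regular operators [14], and there are second order conditions in $\mathbb R^n$ for smooth functions [7], for $C^{1,1}$ functions [13] and in the viscosity sense [4]. Dey and Reich [10] allow a quadratic error in (1) for gradients, in connection with a class larger than that of quasiconvex functions.

Our purpose is to find out how much of (1) is really needed, with no regularity beyond lower semicontinuity and no assumption on the Banach space. Since (1) depends only on the directions of the subgradients, we normalise them and consider the inequality

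$$\min\left\{\frac{\langle x^*,y-x\rangle}{\|x^*\|},\frac{\langle y^*,x-y\rangle}{\|y^*\|}\right\}\leqslant\omega(\|x-y\|)\qquad(x^*,y^*\neq0).\tag{2}$$

Let $\omega\geqslant0$ be nondecreasing and right continuous. Theorem 4.3 says that, in any Banach space of dimension at least two, (2) characterises the quasiconvex functions among the lower semicontinuous ones precisely when $\omega(t)<t$ for all $t>0$ and $\liminf_{t\downarrow0}\omega(t)/t^2=0$. Luc's theorem is the case $\omega=0$. Theorem 5.3 replaces (1) by two infinitesimal conditions at each point, together with a weak inequality at the ends of segments of nonglobal local minimisers. Both theorems hold for the Clarke–Rockafellar subdifferential on every Banach space and for the Fréchet subdifferential on Asplund spaces.

Several earlier ideas enter the proofs. Our mean value lemma uses the penalisation method of Zagrodny [22] and Luc [15], and we apply it twice, from opposite ends of a segment, as Luc does. It is multidirectional in the sense of Clarke and Ledyaev [6], with their drop replaced by a lens similar to that of Vial [21]. The principle that an error of order higher than two must vanish is familiar from paraconvexity [19]. For sets, Balashov and Repovš [3, Section 2] proved a quadratic lower bound for the modulus of nonconvexity of the complement of a bounded convex body, and argued informally that it extends to connected nonconvex weakly convex sets. Errors in the monotonicity of normal cones are treated in [18, 12]. The passage from local to global quasiconvexity rests on the Tietze–Nakajima theorem.

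Section 2 introduces the defect of quasimonotonicity and gives two examples. Section 3 contains the mean value lemma. In Section 4 we follow a failure of convexity through all smaller scales and determine the admissible errors. Section 5 treats the pointwise conditions and relates the defect to the curvature of the level sets.

## 2. THE DEFECT OF QUASIMONOTONICITY

From now on $X$ is a real Banach space with dual $X'$, and $f:X\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous. We write $B(z,r)$ for an open ball and $d(z,C)$ for the distance from $z$ to a set $C$. For $\beta\in\mathbb R\cup\{+\infty\}$, let $C_\beta$ be the closure of $\{x:f(x)<\beta\}$. Then $f\leqslant\beta$ on $C_\beta$ and $f\geqslant\beta$ off $C_\beta$.

By $\partial f$ we mean any set valued map from $X$ to $X'$ with the following properties.

**(S1)** $\partial f(x)$ is contained in the Clarke–Rockafellar subdifferential of $f$ at $x$, which is empty when $f(x)=+\infty$.

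**(S2)** Suppose that $\psi:X\to\mathbb R$ is convex and Lipschitz and that $f+\psi$ has a finite local minimum at $z$. Then for every $\nu>0$ there are $x,x'\in B(z,\nu)$, $x^*\in\partial f(x)$ and a subgradient $p^*$ of $\psi$ at $x'$ such that $|f(x)-f(z)|<\nu$ and $\|x^*+p^*\|<\nu$.

The Clarke–Rockafellar subdifferential satisfies (S2) with $x=x'=z$, by its sum rule [5, Section 2.9]. On an Asplund space the Fréchet and the limiting subdifferentials have both properties; for (S2) see [16, Theorem 2.33].

**DEFINITION 2.1:** The *defect* $m(x,y)$ is the supremum of $0$ and of the left hand side of (2), taken over all nonzero $x^*\in\partial f(x)$ and $y^*\in\partial f(y)$. Its upper envelope is

$$\overline m(u,v)=\lim_{\delta\downarrow0}\ \sup\{m(x,y):x\in B(u,\delta),\ y\in B(v,\delta)\}.$$

One always has $0\leqslant m(x,y)\leqslant\|x-y\|$, and $\partial f$ is quasimonotone exactly when $m=0$. By (S1) and the "only if" part of Luc's theorem,

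$$m=0\quad\text{whenever } f\text{ is quasiconvex.}\tag{3}$$

The next proposition exhibits two kinds of error which cannot be allowed.

**PROPOSITION 2.2.** *Let $\dim X\geqslant2$ and $\omega:[0,\infty)\to[0,\infty)$. Assume that $\omega(t_0)\geqslant t_0$ for some $t_0>0$, or that $\liminf_{t\downarrow0}\omega(t)/t^2>0$. Then there is a lower semicontinuous function on $X$ which is not quasiconvex and whose Clarke–Rockafellar subdifferential satisfies (2).*

PROOF: In the first case take the indicator function of two points at distance $t_0$.

In the second case let $e_1,e_2$ be independent unit vectors, and let $\delta,s_0>0$ satisfy $4\delta s_0\leqslant1$. Take the indicator function of the nonconvex arc $p(s)=se_1+\delta s^2e_2$, $0\leqslant s\leqslant s_0$. For $x=p(s)$ and $y=p(t)$ we have

$$y-x=(t-s)p'(s)+\delta(t-s)^2e_2,\qquad \tfrac12|t-s|\leqslant\|x-y\|\leqslant2s_0.$$

The vector $(t-s)p'(s)$ belongs to the Clarke tangent cone of the arc at $x$. Hence every subgradient $x^*$ at $x$ satisfies $\langle x^*,y-x\rangle\leqslant4\delta\|x-y\|^2\|x^*\|$. This gives (2) when $\delta$ and $s_0$ are small. □

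We shall use Ekeland's principle [11] in the following form. Let $F$ be lower semicontinuous and bounded below on a complete metric space, let $F(p_0)$ be finite and let $\nu>0$. Then there is a point $p$ which minimises $F+\nu d(\cdot,p)$ and satisfies $F(p)+\nu d(p,p_0)\leqslant F(p_0)$. Products carry the sum metric.

## 3. A MEAN VALUE LEMMA ON A LENS

Given $a,c\in X$, we write $a(s)=a+s(c-a)$. Likewise $u(s)=u+s(v-u)$ for a pair $u,v$. Given $K>0$, we write $\rho(s)=Ks(1-s)$. The closed balls with centres $a(s)$ and radii $\rho(s)$, $0\leqslant s\leqslant1$, form a convex lens with tips $a$ and $c$.

**LEMMA 3.1.** *Let $a\in C_\beta$, $c\in X$, $K>0$ and $0<\tau<1$. Assume that $d(a(\tau),C_\beta)>\rho(\tau)$. Then for every $\eta>0$ there are $s\in[0,\tau)$, a point $x$ with $f(x)<\beta$ and a nonzero $x^*\in\partial f(x)$ such that*

$$\|x-a(s)\|\leqslant\rho(s)+\eta,\qquad\langle x^*,c-x\rangle\geqslant\big(K(1-s)^2-\eta\big)\|x^*\|.$$

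PROOF: After moving $a$ slightly and decreasing $\eta$, we may assume that $f(a)<\beta$. Fix a real number $b$ with $f(a)<b\leqslant\beta$. Choose $\sigma\in(0,1)$ and positive numbers $\xi,\delta,k$ such that

$$\sigma K\leqslant\frac\eta2,\quad \xi\leqslant\frac{\sigma\eta}2,\quad \rho(\tau)+\xi<d(a(\tau),C_\beta),\quad e^{f(a)}+\delta<e^b,\quad k>\frac{2e^b}{\xi}.$$

The function $h(z,s)=\|z-a(s)\|-\rho(s)$ is jointly convex on $X\times[0,1]$. Therefore

$$\varphi(z)=\min_{0\leqslant s\leqslant1}\big(k\max\{h(z,s),0\}+\delta(1-s)\big)$$

is convex, nonnegative and $k$-Lipschitz, and $\varphi(a)\leqslant\delta$. Let $W$ be the closed set of those $z$ for which $\min_{0\leqslant s\leqslant\tau}h(z,s)\leqslant\xi$. Put $R=\|c-a\|+K+2\xi$, which bounds the diameter of the $\xi$-neighbourhood of the lens. Finally choose $\nu\in(0,\xi/2)$ with

$$\nu(3k+4\nu+3R)<\delta\sigma(1-\tau).\tag{4}$$

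Apply Ekeland's principle to the nonnegative function $e^f+\varphi$ on $W$, starting from $a$. We get a point $z$ which minimises $e^f+\varphi+\nu\|\cdot-z\|$ on $W$ and satisfies $e^{f(z)}+\varphi(z)<e^b$. Let $s$ attain the minimum defining $\varphi(z)$. Then $f(z)<b$ and $h(z,s)<\xi/2$.

If $s\geqslant\tau$, then $z\in W$ and the convexity of $h(z,\cdot)$ give $h(z,\tau)\leqslant\xi$. This is impossible, since $z\in C_\beta$. Thus $s<\tau$, and $z$ is an interior point of $W$.

Put $A=e^{-f(z)}$ and $w=\varphi-\varphi(z)+\nu\|\cdot-z\|$. Near $z$ we have

$$f\geqslant f(z)+\log(1-Aw)\geqslant f(z)-Aw-A^2w^2.$$

As $w^2=O(\|\cdot-z\|^2)$, the function $f+A\psi$ has a local minimum at $z$, where $\psi=\varphi+2\nu\|\cdot-z\|$. By (S2) there are $x,x'\in B(z,\nu)$, $x^*\in\partial f(x)$ and a subgradient $p^*$ of $\psi$ at $x'$ such that $f(x)<b$ and $\|A^{-1}x^*+p^*\|<\nu$. Note that $\|p^*\|\leqslant k+2\nu$ and

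$$\|x-a(s)\|\leqslant\rho(s)+\xi.\tag{5}$$

Let $s'=s+\sigma(1-s)$, and let $q$ be any point with $\|q-a(s')\|\leqslant\rho(s')$. Then $\varphi(q)\leqslant\delta(1-s')\leqslant\varphi(z)-\delta\sigma(1-\tau)$. Using (4) we obtain

$$\begin{aligned}\langle A^{-1}x^*,q-x\rangle&\geqslant\psi(x')-\psi(q)-2\nu(k+2\nu)-\nu R\\&\geqslant\varphi(z)-\varphi(q)-\nu(3k+4\nu+3R)>0.\end{aligned}$$

Hence $x^*\neq0$ and $\langle x^*,a(s')-x\rangle\geqslant\rho(s')\|x^*\|$. Since $a(s')=(1-\sigma)a(s)+\sigma c$, it follows from (5) that

$$\begin{aligned}\sigma\langle x^*,c-x\rangle&\geqslant\big(\rho(s')-(1-\sigma)\rho(s)-\xi\big)\|x^*\|\\&=\big(\sigma(1-\sigma)K(1-s)^2-\xi\big)\|x^*\|.\end{aligned}$$

Dividing by $\sigma$ and recalling the choice of $\sigma$ and $\xi$, we get the assertion. □

The parabolic profile has been chosen because the lens needed for a second application, from $c$ back to $x$, fits inside the first one up to the error $\eta$.

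**LEMMA 3.2.** *Let $a,c\in C_\beta$, $r=\|a-c\|$, $K>0$ and $0<\tau_1\leqslant\tau_2<1$. Assume that $d(a(\tau_i),C_\beta)>\rho(\tau_i)$ for $i=1,2$. Then there is $\ell_0>\tau_2-\tau_1$ with the following property. For every $\eta>0$ there are $\ell\in[\ell_0,1]$ and points $x,y$ within distance $K/4+\eta$ of $[a,c]$ such that*

$$m(x,y)\geqslant K\ell^2-\eta,\qquad\|x-y\|\leqslant\ell(r+K)+\eta.$$

PROOF: Choose $\gamma>0$ with $d(a(\tau_i),C_\beta)\geqslant\rho(\tau_i)+2\gamma$ for $i=1,2$, and put $\ell_0=\tau_2-\tau_1+\gamma/(r+K)$. It is enough to take $\eta<\gamma$ and to prove the assertion with $2\eta$ in place of $\eta$.

Let $s,x,x^*$ be given by Lemma 3.1 with $\tau=\tau_1$. Since $x\in C_\beta$ and $\rho$ is $K$-Lipschitz,

$$\rho(\tau_1)+2\gamma\leqslant\|x-a(\tau_1)\|\leqslant(\tau_1-s)(r+K)+\rho(\tau_1)+\gamma.$$

Therefore $\tau_2-s\geqslant\ell_0$.

Put $K_1=K(1-s)^2$. For $\lambda\in[0,1]$ write $x(\lambda)=x+\lambda(c-x)$ and $t=s+\lambda(1-s)$. We have $x(\lambda)-a(t)=(1-\lambda)(x-a(s))$ and $(1-\lambda)\rho(s)+K_1\lambda(1-\lambda)=\rho(t)$. Hence

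$$\|x(\lambda)-a(t)\|+K_1\lambda(1-\lambda)\leqslant\rho(t)+\eta.\tag{6}$$

If $\lambda_0\in(0,1)$ corresponds to $t=\tau_2$, then (6) gives $d(x(\lambda_0),C_\beta)>K_1\lambda_0(1-\lambda_0)$. So Lemma 3.1 applies to the pair $c,x$, with the constant $K_1$ and $\tau=1-\lambda_0$. It yields $\lambda\in(\lambda_0,1]$, a point $y$ and a nonzero $y^*\in\partial f(y)$ with

$$\|y-x(\lambda)\|\leqslant K_1\lambda(1-\lambda)+\eta,\qquad\langle y^*,x-y\rangle\geqslant(K_1\lambda^2-\eta)\|y^*\|.$$

By (6), $y$ is within $K/4+2\eta$ of $[a,c]$. Set $\ell=\lambda(1-s)$. Then $\ell>\tau_2-s\geqslant\ell_0$ and $K_1\lambda^2=K\ell^2$. Moreover

$$\frac{\langle x^*,y-x\rangle}{\|x^*\|}\geqslant\lambda(K_1-\eta)-K_1\lambda(1-\lambda)-\eta\geqslant K\ell^2-2\eta,$$

and

$$\|y-x\|\leqslant\lambda\big((1-s)r+\rho(s)+\eta\big)+K_1\lambda(1-\lambda)+\eta\leqslant\ell(r+K)+2\eta.\qquad\square$$

We next describe a situation in which the defect is close to its trivial bound. Let $0<\varepsilon<1$. A pair of distinct points $u,v$ of a set $C$ will be called *$\varepsilon$-stationary* if

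$$\|u'-v'\|+\varepsilon\big(\|u'-u\|+\|v'-v\|\big)\geqslant\|u-v\|\tag{7}$$

for all $u'\in C$ near $u$ and all $v'\in C$ near $v$.

**LEMMA 3.3.** *If $u,v$ is an $\varepsilon$-stationary pair of $C_\beta$, then*

$$\overline m(u,v)\geqslant\frac{1-\varepsilon}{1+\varepsilon}\,\|u-v\|.$$

PROOF: Put $r=\|u-v\|$ and $K=r(1-\varepsilon)/(1+\varepsilon)$. Let $\tau>0$ be small, and let $u'\in C_\beta$ satisfy $\|u'-u(\tau)\|\leqslant\tau r$. Then (7), with $v'=v$, gives

$$r\leqslant(1-\tau)r+\varepsilon\tau r+(1+\varepsilon)\|u'-u(\tau)\|.$$

It follows that $d(u(\tau),C_\beta)\geqslant K\tau>\rho(\tau)$. Lemma 3.1 with $\eta=\tau$ provides points $x_\tau$, tending to $u$ as $\tau\downarrow0$, and nonzero $x_\tau^*\in\partial f(x_\tau)$ such that

$$\langle x_\tau^*,v-x_\tau\rangle\geqslant\big(K(1-\tau)^2-\tau\big)\|x_\tau^*\|.$$

Exchanging $u$ and $v$, we get points $y_\tau\to v$ with the symmetric property. Thus $\liminf_{\tau\downarrow0}m(x_\tau,y_\tau)\geqslant K$. □

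## 4. ADMISSIBLE ERRORS

For two points $a,c$ of a closed set $C$, define the *depth*

$$D(a,c)=\min_{1/4\leqslant t\leqslant3/4}\frac{d(a(t),C)}{t(1-t)}.$$

It is a continuous function of $(a,c)$. We show that, in the absence of stationary pairs, one can pass to a shorter pair of comparable length with almost no loss in the ratio $D(a,c)/\|a-c\|^2$.

**LEMMA 4.1.** *Let $C$ be closed, $a,c\in C$, $r=\|a-c\|>0$ and $0<\varepsilon<1$. Assume that $D(a,c)\geqslant\kappa r^2$, where $0<\kappa r\leqslant1/8$. Assume also that $C$ has no $\varepsilon$-stationary pair $u,v$ in $B(a,2r/\varepsilon)$ with $r/2\leqslant\|u-v\|\leqslant r$. Then there are $a',c'\in C$ such that, with $r'=\|a'-c'\|$,*

$$\frac r{16}\leqslant r'\leqslant\frac{7r}8,\qquad\|a'-a\|<\frac{2r}\varepsilon,\qquad D(a',c')\geqslant\frac{\kappa\,r'^2}{(1+3\kappa r)^2}.$$

PROOF: Suppose first that we have $u,v\in C$ for which $l=\|u-v\|$ and $K=D(u,v)$ satisfy

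$$\frac r2\leqslant l\leqslant r,\qquad\|u-a\|\leqslant\frac r{2\varepsilon},\qquad\kappa l^2\leqslant K\leqslant\frac l8.\tag{8}$$

The continuous function $g(t)=d(u(t),C)-\rho(t)$ is nonnegative on $[1/4,3/4]$. It vanishes at $0$, at $1$ and at some $t_0\in[1/4,3/4]$. Consider the largest subinterval of $[0,1]$ which contains $[1/4,3/4]$ and on which $g\geqslant0$. The point $t_0$ divides it into two parts; let $[t_1,t_2]$ be one of greatest length. Then

$$g\geqslant0\text{ on }[t_1,t_2],\qquad g(t_1)=g(t_2)=0,\qquad\lambda:=t_2-t_1\in[1/4,3/4].$$

For $0<\eta\leqslant K/4$ choose $a',c'\in C$ with $\|a'-u(t_1)\|\leqslant\rho(t_1)+\eta$ and $\|c'-u(t_2)\|\leqslant\rho(t_2)+\eta$. Then

$$|r'-\lambda l|\leqslant K/2+2\eta\leqslant l/8,\qquad\|a'-u\|\leqslant3l/4+K/2<l.$$

These give the first two assertions. For $s\in[0,1]$ and $t=(1-s)t_1+st_2$ we have

$$d\big(a'+s(c'-a'),C\big)\geqslant\rho(t)-(1-s)\rho(t_1)-s\rho(t_2)-\eta=K\lambda^2s(1-s)-\eta.$$

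Thus $D(a',c')\geqslant K\lambda^2-6\eta$, while $r'\leqslant\lambda(l+2K)+2\eta$. For small $\eta$ it follows that

$$\frac{D(a',c')}{r'^2}\geqslant\frac K{(l+3K)^2}\geqslant\frac\kappa{(1+3\kappa l)^2}\geqslant\frac\kappa{(1+3\kappa r)^2},$$

where we used that $K\mapsto K/(l+3K)^2$ increases on $[0,l/3]$. So the lemma holds whenever some pair satisfies (8).

If $D(a,c)\leqslant r/8$, the pair $a,c$ itself satisfies (8). Otherwise it belongs to the closed set

$$S=\{(u,v)\in C\times C:\ \|u-v\|\geqslant r/2,\ \ D(u,v)\geqslant\|u-v\|/8\}.$$

Ekeland's principle for the function $\|u-v\|$ gives $(u,v)\in S$ such that (7) holds for all $(u',v')\in S$ and

$$\|u-v\|+\varepsilon(\|u-a\|+\|v-c\|)\leqslant r.$$

In particular $\|u-a\|\leqslant r/(2\varepsilon)$, and both $u$ and $v$ lie in $B(a,2r/\varepsilon)$. If both inequalities defining $S$ were strict, this pair would be $\varepsilon$-stationary, contrary to our assumption. If $D(u,v)=\|u-v\|/8$, then (8) holds. If $\|u-v\|=r/2$, we take $a'=u$ and $c'=v$, for which $D(a',c')\geqslant r'/8\geqslant\kappa r'^2$. □

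**LEMMA 4.2.** *Let $a_0,c_0\in C_\beta$ have positive depth with respect to $C_\beta$, and let $r_0=\|a_0-c_0\|$. Assume one of the following conditions:*

(a) *for every $r>0$ there is $\varepsilon\in(0,1)$ such that $C_\beta$ has no $\varepsilon$-stationary pair with $r/2\leqslant\|u-v\|\leqslant r$;*

(b) *for some $\varepsilon\in(0,1)$, the set $C_\beta$ has no $\varepsilon$-stationary pair in $B(a_0,16r_0/\varepsilon)$.*

*Then there are $\gamma>0$, numbers $r_n$ and points $x_n,y_n$ such that, for all $n\geqslant0$,*

$$\frac{r_n}{16}\leqslant r_{n+1}\leqslant\frac{7r_n}8,\qquad\|x_n-y_n\|\leqslant2r_n,\qquad m(x_n,y_n)\geqslant\gamma r_n^2.$$

*In case (b) one can also arrange that $x_n,y_n\in B(z,18r_n/\varepsilon)$ for a point $z$ with $\|z-a_0\|\leqslant16r_0/\varepsilon$.*

PROOF: Choose $\kappa_0>0$ with $\kappa_0r_0\leqslant1/8$ and $D(a_0,c_0)\geqslant\kappa_0r_0^2$. Repeated use of Lemma 4.1 gives pairs $a_n,c_n\in C_\beta$ whose distances $r_n$ satisfy the stated bounds and for which

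$$D(a_n,c_n)\geqslant\kappa_nr_n^2,\qquad\kappa_{n+1}=\kappa_n(1+3\kappa_nr_n)^{-2}.$$

Note that $\sum_{j\geqslant n}r_j\leqslant8r_n$. In case (a) we choose $\varepsilon$ afresh at each step. In case (b) we keep it fixed. This is possible because $\|a_{j+1}-a_j\|<2r_j/\varepsilon$ for $j<n$ implies $B(a_n,2r_n/\varepsilon)\subseteq B(a_0,16r_0/\varepsilon)$. In that case $a_n$ converges to a point $z$, and $\|z-a_n\|\leqslant16r_n/\varepsilon$.

In both cases

$$\kappa_n\geqslant\kappa_0\exp\Big(-6\kappa_0\sum_jr_j\Big)\geqslant e^{-6}\kappa_0.$$

Hence Lemma 3.2 applies to $a_n,c_n$ with $\tau_1=1/4$, $\tau_2=3/4$ and $K=e^{-7}\kappa_0r_n^2<r_n/8$. Here $\ell_0>1/2$. Taking $\eta$ small, we obtain $x_n,y_n\in B(a_n,2r_n)$ with $\|x_n-y_n\|\leqslant2r_n$ and $m(x_n,y_n)\geqslant K/4$. So $\gamma=e^{-7}\kappa_0/4$ will do. □

A starting pair exists in every convex set $U$ on which $f$ is not quasiconvex. Indeed, take $p,q\in U$, $w\in(p,q)$ and a real $\beta$ with $\max\{f(p),f(q)\}<\beta<f(w)$. The component of $[p,q]\setminus C_\beta$ containing $w$ is an open segment $(a_0,c_0)$. Its ends belong to $U\cap C_\beta$, and $D(a_0,c_0)>0$.

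**THEOREM 4.3.** *Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing and right continuous. If*

$$\omega(t)<t\ \text{ for all }t>0,\qquad\liminf_{t\downarrow0}\frac{\omega(t)}{t^2}=0,\tag{9}$$

*then $f$ is quasiconvex if and only if $m(x,y)\leqslant\omega(\|x-y\|)$ for all $x,y\in X$.*

*If (9) fails and $\dim X\geqslant2$, this equivalence fails for some lower semicontinuous function on $X$ and its Clarke–Rockafellar subdifferential.*

PROOF: In view of (3) and Proposition 2.2, only the "if" part remains. The function $\omega$ is upper semicontinuous. Hence $\overline m(u,v)\leqslant\omega(\|u-v\|)$, and for every $r>0$ the ratio $\omega(t)/t$ has a maximum $\theta<1$ on $[r/2,r]$. Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)/(1+\varepsilon)>\theta$. Lemma 3.3 then shows that condition (a) of Lemma 4.2 holds for every $\beta$.

If $f$ were not quasiconvex, that lemma would give $\omega(2r_n)\geqslant\gamma r_n^2$ for all $n$. Given $t\in(0,2r_0]$, take $n$ with $2r_{n+1}<t\leqslant2r_n$. Then $t\leqslant32r_{n+1}$, and so

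$$\omega(t)\geqslant\gamma r_{n+1}^2\geqslant\gamma t^2/1024.$$

This contradicts (9). □

Examples of admissible errors are $\frac12\min\{t,t^p\}$ with $p>2$, and $t^2/(1+t+\log^+(1/t))$. Since (9) involves only a lower limit, an admissible error may even equal $t/2$ along a sequence tending to zero. By (3), each of these inexact inequalities implies the exact inequality (1).

## 5. POINTWISE CONDITIONS

We now dispense with a common error function. Consider the following conditions at a point $z\in X$:

$$\limsup_{x,y\to z,\ x\neq y}\frac{m(x,y)}{\|x-y\|}<1,\tag{10}$$

$$\liminf_{t\downarrow0}\ \frac1{t^2}\sup_{x,y\in B(z,t)}m(x,y)=0.\tag{11}$$

Here $x$ or $y$ may equal $z$. Both conditions hold if $m(x,y)=o(\|x-y\|^2)$ as $x,y\to z$. No uniformity in $z$ will be assumed. We call $f$ *locally quasiconvex* on an open set if each point of the set is the centre of a ball on which $f$ is quasiconvex.

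**THEOREM 5.1.** *The function $f$ is locally quasiconvex on an open set $\Omega$ if and only if (10) and (11) hold at every $z\in\Omega$.*

PROOF: If $f$ is quasiconvex on a ball, add to it the indicator function of a smaller concentric closed ball. The Clarke–Rockafellar subdifferential is local, so Luc's theorem and (S1) show that $m$ vanishes on pairs of interior points of the smaller ball. This proves the "only if" part.

Conversely, let $z_0\in\Omega$. By (10) there are $R>0$ and $\theta<1$ such that $B(z_0,R)\subseteq\Omega$ and $m(x,y)\leqslant\theta\|x-y\|$ on this ball. Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)/(1+\varepsilon)>\theta$. By Lemma 3.3, no set $C_\beta$ has an $\varepsilon$-stationary pair in $B(z_0,R)$.

Suppose that $f$ is not quasiconvex on $B(z_0,\varepsilon R/34)$, and take a starting pair $a_0,c_0$ in that ball. The closed ball with centre $a_0$ and radius $16r_0/\varepsilon$ lies in $B(z_0,R)$. So case (b) of Lemma 4.2 applies, and the resulting point $z$ belongs to $\Omega$. For small $t>0$ choose $n$ with $18r_{n+1}/\varepsilon<t\leqslant18r_n/\varepsilon$. Then

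$$\sup_{x,y\in B(z,t)}m(x,y)\geqslant\gamma r_{n+1}^2\geqslant\gamma\Big(\frac{\varepsilon t}{288}\Big)^2,$$

which contradicts (11) at $z$. □

The function $\min\{1,2-|x|\}$ on $\mathbb R$ is locally quasiconvex without being quasiconvex. Its plateau is typical of the only remaining obstruction. We call an open segment $(u,v)$, $u\neq v$, a *flat* of $f$ if $f$ has a constant value $M$ on it, with $\inf f<M\leqslant+\infty$, and $f\geqslant M$ on a neighbourhood of it.

**LEMMA 5.2.** *Assume that $f$ is locally quasiconvex on $X$ but not quasiconvex. Then for every $\theta<1$ there is a flat $(u,v)$ with $\overline m(u,v)>\theta\|u-v\|$.*

PROOF: The Tietze–Nakajima theorem states that a closed connected subset of $\mathbb R^n$ is convex if each of its points has a neighbourhood meeting it in a convex set (see [20]). Applied to a component of the intersection of a triangle with $\{f\leqslant\alpha\}$, it gives

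$$f\leqslant\alpha\text{ on }[p,q]\cup[q,w]\quad\Longrightarrow\quad f\leqslant\alpha\text{ on }\operatorname{conv}\{p,q,w\}.\tag{12}$$

Take $a,c$ with $M:=\sup_{[a,c]}f>\max\{f(a),f(c)\}$. Put

$$G=\{p:f\leqslant M\text{ on }[a,p]\},\qquad E_1=\{p:\sup\nolimits_{[a,p]}f<M\},\qquad E_2=\{f<M\}\setminus E_1.$$

The set $G$ is closed by lower semicontinuity and convex by (12); it equals $X$ if $M=+\infty$. Let $U$ be any ball on which $f$ is quasiconvex. By (12), if $U$ meets $G$, then $U\cap\{f\leqslant M\}\subseteq G$. For the same reason $U$ cannot meet both $E_1$ and $E_2$. Consequently $C_M$ is the disjoint union of $\overline{E_1}$ and $\overline{E_2}$, and the closed sets

$$P=\overline{E_1}\subseteq G,\qquad Q=G\cap\overline{E_2}$$

are relatively open in $C_M$. They contain $a$ and $c$ respectively, and $G\cap C_M=P\cup Q$.

Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)/(1+\varepsilon)>\theta$. Ekeland's principle gives $u\in P$ and $v\in Q$ such that (7) holds for all $u'\in P$ and $v'\in Q$. This is an $\varepsilon$-stationary pair of $C_M$, so $\overline m(u,v)>\theta\|u-v\|$ by Lemma 3.3.

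The segment $(u,v)$ lies in $G$. None of its points belongs to $P$ or $Q$, since such a point, used as $u'$ or as $v'$, would violate (7). Hence $(u,v)\subseteq G\setminus C_M$, and it is a flat with value $M$. □

**THEOREM 5.3.** *The function $f$ is quasiconvex if and only if the following two conditions are satisfied:*

(i) *(10) and (11) hold at every point of $X$;*

(ii) *there is $\theta<1$ such that $\overline m(u,v)\leqslant\theta\|u-v\|$ for every flat $(u,v)$ of $f$.*

PROOF: Necessity follows from (3), and sufficiency from Theorem 5.1 and Lemma 5.2. □

**COROLLARY 5.4.** *Assume that $\operatorname{dom}f$ is convex and that every local minimiser in $\operatorname{dom}f$ is global. Then $f$ is quasiconvex if and only if, for every $z\in X$, one has $m(x,y)=o(\|x-y\|^2)$ as $x,y\to z$.*

PROOF: We need only check (ii). Any flat $(u,v)$ has value $+\infty$, so it misses the closure of $\operatorname{dom}f$. This closure is convex and therefore does not contain both $u$ and $v$. Hence $\overline m(u,v)=0$. □

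Thus the first order test already contains the usual second order one. We illustrate this with a statement which is classical in $\mathbb R^n$ (see [7]).

**COROLLARY 5.5.** *Let $f$ be of class $C^2$ on $X$, with nowhere vanishing gradient. If $\langle\nabla f(z),h\rangle=0$ always implies $\nabla^2f(z)(h,h)\geqslant0$, then $f$ is quasiconvex.*

PROOF: Otherwise Corollary 5.4 gives $\delta>0$ and $x_n,y_n\to z$ with $m(x_n,y_n)\geqslant\delta t_n^2$, where $t_n=\|x_n-y_n\|>0$. Put $h_n=(y_n-x_n)/t_n$. Then

$$\langle\nabla f(x_n),h_n\rangle\geqslant\delta t_n\|\nabla f(x_n)\|,\qquad\langle\nabla f(y_n),h_n\rangle\leqslant-\delta t_n\|\nabla f(y_n)\|.$$

The opposite signs force $\langle\nabla f(z),h_n\rangle\to0$, whence $\liminf\nabla^2f(z)(h_n,h_n)\geqslant0$. But subtracting the two inequalities and dividing by $t_n$ gives $\limsup\nabla^2f(z)(h_n,h_n)\leqslant-2\delta\|\nabla f(z)\|<0$. □

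When the quadratic part of the defect does not vanish, it still controls the curvature of the level sets. Let $\chi(z)\in[0,+\infty]$ be the infimum of those $L>0$ for which there is a neighbourhood $U$ of $z$ such that

$$d(a(\tau),C_\beta)\leqslant L\,\tau(1-\tau)\|a-c\|^2\tag{13}$$

for all real $\beta$, all $a,c\in C_\beta\cap U$ and all $\tau\in[0,1]$.

**PROPOSITION 5.6.** *For every $z\in X$,*

$$\chi(z)\leqslant\limsup_{x,y\to z,\ x\neq y}\frac{m(x,y)}{\|x-y\|^2}.$$

*Equality holds when $X$ is an Asplund space and $\partial f$ is the Fréchet subdifferential.*

PROOF: If $0<L<\chi(z)$, then (13) fails for pairs $a,c$ arbitrarily close to $z$. Apply Lemma 3.2 to such a pair with $\tau_1=\tau_2=\tau$ and $K=Lr^2$. Since $\ell\geqslant\ell_0>0$, the resulting lower bound for $m(x,y)/\|x-y\|^2$ tends to $K/(r+K)^2=L/(1+Lr)^2$ as $\eta\downarrow0$. Letting $a,c\to z$ proves the inequality.

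Now suppose that (13) holds on $U$. Let $x,y\in U$ satisfy $f(y)\leqslant f(x)<+\infty$, and let $x^*$ be a Fréchet subgradient at $x$. Taking $\beta=f(x)+\tau^2$, we find points $p_\tau$ with

$$f(p_\tau)<f(x)+\tau^2,\qquad\|p_\tau-x-\tau(y-x)\|\leqslant L\tau\|x-y\|^2+\tau^2.$$

Then $\langle x^*,p_\tau-x\rangle\leqslant o(\tau)$, and in the limit $\langle x^*,y-x\rangle\leqslant L\|x-y\|^2\|x^*\|$. Thus $m(x,y)\leqslant L\|x-y\|^2$ on $U$. □

We close with three examples concerning the hypotheses. First, the zero in (11) cannot be replaced by a small positive number, even for smooth functions. For $\delta>0$, the function $f(s,t)=t+\delta\sin s$ on the Euclidean plane has no flats and is not quasiconvex. Its gradients have norm at least one, and bounding the minimum in (1) by the average gives $m(x,y)\leqslant\delta\min\{\|x-y\|,\|x-y\|^2\}$.

Next, (10) cannot be omitted from Theorem 5.1. Let $t_1=1/2$ and $t_{n+1}=t_n^3$. The indicator function of $\{0,t_1,t_2,\dots\}\subseteq\mathbb R$ satisfies (11) everywhere, since its defect is at most $t_n^3$ on $B(0,t_n)$ and vanishes near every other point. It is not quasiconvex near $0$.

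Finally, the subgradients have to be normalised. Let $f(x)=-x^4$ for $|x|\leqslant1/2$ and $f(x)=+\infty$ otherwise. The left hand side of (1) is at most $\omega(|x-y|)$ for the admissible error $\omega(t)=\frac12\min\{t,t^4\}$, and yet $f$ is not quasiconvex.
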